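\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbf{E}}
\newcommand{\er}{\operatorname{er}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Lower Bounds for Greedy and Low-Degree\\ Curriculum Learning of Multiple Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Related tasks can be learned from very little data if they are solved in a good order. For $n$ linear tasks with margin $1/B$ whose weights change slowly along an unknown order, the bound of Pentina, Sharmanska and Lampert shows that $O(\log^2 n)$ examples per task suffice, provided that all $n!$ orders are searched.

We ask how much of this guarantee survives a cheaper search. For $n\ge B^{100}$ and $k\log n=o(B^2)$, let $m_k=(B^4\log n/k^2)^{1/3}$. We prove unconditionally that two kinds of learners need $\Omega(m_k)$ examples per task. The first greedily selects up to $\sqrt n$ auxiliary tasks for each target, $k$ at a time, with any criterion and any base learner. The second adds up arbitrary bounded functions of $k$ auxiliary tasks and is measured by squared loss. We also give an algorithm, outside these two classes, that needs only $O(m_k)$ examples per task and whose running time grows as $n^{O(k)}$. Finally, for $n=B^{100}$ and under a bipartite planted clique conjecture, no polynomial-time learner of any kind beats guessing by a constant with $o(B)$ examples per task.
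\end{abstract}

\section{Introduction}

Multi-task learning aims to replace labelled data by information from other tasks. A linear classifier with margin $1/B$ needs on the order of $B^2$ examples when it is trained alone. It needs far fewer when it can start from the solution of a similar task, so a central problem is to find out which task should help which.

Pentina, Sharmanska and Lampert~\cite{PSL} approach this problem by solving the tasks one after another and passing each weight vector on to the next task. Their generalization bound holds for all orders at once, and it charges only $\log n/\sqrt m$ for choosing the order of $n$ tasks with $m$ examples each. Statistically, a curriculum is therefore almost free. The search over orders is expensive, however, and their algorithm SeqMT replaces it by a greedy rule. One may hope to recover the full guarantee with a better criterion, with lookahead, or with the trees and graphs of tasks that they suggest as future work.

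In this work we prove limits on such improvements. We consider many tasks that have an almost perfect hidden order, and learners that examine $k$ tasks at a time. The relevant number of examples per task turns out to be
\begin{equation}
m_k=\left(\frac{B^4\log n}{k^2}\right)^{1/3},\qquad\text{where } n\ge B^{100}\text{ and } k\log n=o(B^2).
\label{mk}
\end{equation}
Below a constant multiple of $m_k$, no greedy rule that selects up to $\sqrt n$ auxiliary tasks per target does appreciably better than guessing. The same holds, in squared loss, for every predictor of degree $k$ in the tasks. When $k$ is constant and $n$ is polynomial in $B$, these learners need more than $B^{4/3}$ examples per task, while exhaustive search needs $O(\log^2B)$.

The threshold~\eqref{mk} cannot be raised for general algorithms with running time $n^{O(k)}$. We give one that succeeds above a constant multiple of $m_k$, so the two bounds agree in all three of $B$, $n$ and $k$. Because the lower bound concerns restricted learners, we complement it with a weaker conditional bound that covers all polynomial-time learners, including SeqMT.

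\section{Related Work}

The statistical limits of choosing source tasks have been studied by Hanneke and Kpotufe~\cite{HK}, Hanneke and Xu~\cite{HX}, and Xu and Tewari~\cite{XT}. Tsipory \emph{et al.}~\cite{Tsi} analyze particular greedy orders in continual linear regression. In our setting the data do determine a good order, and the lower bound applies to every selection criterion.

Our hard instances consist of groups of tasks that share a classifier, a model due to Crammer and Mansour~\cite{CM}. Deng and Qiao~\cite{DQ} proved that empirical risk minimization in this model is NP-hard, and they asked for hardness against arbitrary learners. Theorem~\ref{thm:pc} is a result of this kind for a fixed sample size per task and a growing number of groups. Bairaktari \emph{et al.}~\cite{BBTUZ} proved conditional hardness for a different relation between tasks, namely shared features. For regression, efficient algorithms that use few examples per task are known~\cite{Kong,DKKLP}. However, they need distributional assumptions and polynomially many tasks per group, measured in the number of groups.

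The closest lower bound is that of Even, Giraud and Verzelen~\cite{EGV}. They show that low-degree polynomials cannot cluster many isotropic Gaussians in high dimension $d$ when the squared separation is below roughly $\sqrt d$. If each task is a pair of isotropic Gaussian classes, this suggests a threshold of about $B$ examples per task. We reach $B^{4/3}$ by making the inputs of a task nearly orthogonal to its classifier. Our bound also keeps the factors in $\log n$ and $k$, and it allows arbitrary computation inside each set of $k$ tasks.

Several of our tools come from elsewhere. Distributions that differ from a Gaussian in one hidden direction appear in~\cite{DKS,BKW}. Sums of arbitrary functions of few samples are studied in~\cite{Hop,BBHLS,Kun}, and we analyze them with the conditioning argument and triangular recursion of Schramm and Wein~\cite{SW}. Low-degree bounds do not imply hardness for all efficient algorithms~\cite{Mao,JV}, and we make no such inference. Our greedy model follows the priority algorithms of Borodin, Nielsen and Rackoff~\cite{BNR}, and its analysis uses the deletion property familiar from stable compression~\cite{BHMZ}. Planted clique reductions for statistical problems were pioneered in~\cite{BR}. Our algorithm stores information only when it fails, as do the lifelong learners of~\cite{BBV,PU}. In contrast to them, it cannot request more data after a failure.

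\section{Method}

There are $n$ tasks. Task $i$ is a distribution $D_i$ over pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,+1\}$. The learner receives independent training sets $S_i\sim D_i^m$ and returns one classifier per task. We write $\er$ for their $0/1$ error, averaged over the tasks.

The tasks form a \emph{$B$-curriculum} if there are vectors $u_1,\dots,u_n$ and an order $\pi$ such that $\|u_i\|\le B$, $y\langle u_i,x\rangle\ge1$ almost surely under $D_i$, and
\begin{equation}
\frac1n\sum_{i=2}^n\|u_{\pi(i)}-u_{\pi(i-1)}\|^2\le B^{-5}.
\label{slow}
\end{equation}
The learner knows $B$ but not $\pi$. All asymptotic statements refer to $B\to\infty$, with $n$ and the integer $k\ge1$ as in~\eqref{mk}. In this regime $\log n=o(m_k)$ and $km_k=o(B^2)$. We have not optimized the exponents $5$ and $100$.

\subsection{Learning by exhaustive search}

Let $w_{\pi(0)}=0$ and $w_{\pi(i)}=\mathcal A(w_{\pi(i-1)},S_{\pi(i)})$ for a fixed deterministic algorithm $\mathcal A$. Theorem~1 of~\cite{PSL} states that with probability at least $1-\delta$, for all orders $\pi$,
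\begin{equation}
\frac{\er}{2}\le\frac1{nm}\sum_{i=1}^n\sum_{(x,y)\in S_i}\bar\Phi\Big(\frac{y\langle w_i,x\rangle}{\|x\|}\Big)
+\sum_{i=1}^n\frac{\|w_{\pi(i)}-w_{\pi(i-1)}\|^2}{2n\sqrt m}
+\frac{\frac18+\log n+\frac1n\log\frac1\delta}{\sqrt m},
\label{psl}
\end{equation}
where $\bar\Phi$ is the upper tail of the standard normal distribution.

On a $B$-curriculum this bound can be made small. Let $\mathcal A(\tilde w,S)$ be the projection of $\tilde w$ onto the set of vectors that have norm at most $\gamma B$ and satisfy $y\langle w,x\rangle\ge\gamma$ on $S$. This is a hard-margin Adaptive SVM~\cite{AZ} with a norm constraint. Number the tasks as in~\eqref{slow} and first take $\gamma=1$. Since $u_i$ is feasible,
\[
\|w_i-w_{i-1}\|^2\le\|w_{i-1}-u_i\|^2-\|w_i-u_i\|^2 .
\]
Replacing $u_i$ by $u_{i-1}$ in the first term on the right changes it by at most $4B\|u_i-u_{i-1}\|$. The sum then telescopes to at most $B^2+4nB^{-3/2}$. For general $\gamma$ all weights are multiplied by $\gamma$. Hence the order that minimizes~\eqref{psl} satisfies, with probability at least $1-1/n$,
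\[
\er\le2\bar\Phi(\gamma)+O\big(\gamma^2B^{-3/2}+\log n/\sqrt m\big).
\]
Exhaustive search therefore reaches any fixed accuracy with $m=O(\log^2n)$.

\subsection{Learning by restricted search}

A \emph{$k$-greedy learner} builds a separate curriculum for each target task $t$. Initially only $t$ is selected. In each step the learner gives a score to every nonempty set of at most $k$ unselected tasks and selects the best set, breaking ties in a fixed way. The score is an arbitrary function of the indices and training sets of that set and of the earlier selections. After $\lfloor\sqrt n/k\rfloor$ steps, the learner computes a classifier for $t$ from the selected data in an arbitrary way.

The selection rule of SeqMT is one such score, with $k=1$. Lookahead corresponds to larger $k$, and the selected tasks may be arranged in subsequences, trees or graphs. Some limit on the number of steps is needed, because a learner that selects everything can search exhaustively. Our limit allows at least $B^{48}$ steps, but it excludes the complete $n$-step run of SeqMT.

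A \emph{$k$-local learner} uses all tasks. For the target $t$ it outputs a real-valued predictor
\[
f_t(x)=\sum_{A\not\ni t,\ |A|\le k}\phi_{t,A}\big(x,S_t,(S_s)_{s\in A}\big),
\]
where the $\phi_{t,A}$ are arbitrary bounded functions. This includes all polynomials of degree $k$ in the data. It also includes a vote over all chains of $k$ Adaptive SVMs that lead to $t$, with each chain weighted by a bounded function of its own generalization bound. Our main result concerns both classes (see Appendix~\ref{app:main} for the proof).

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,\frac12)$. Let $n\ge B^{100}$, $k\log n=o(B^2)$ and $m\le\varepsilon m_k/100$. For all large $B$ there is a dimension $d=O(km_k)$ in which:

\noindent(a) every $k$-greedy learner has $\E\,\er\ge\frac12-\varepsilon$ on some $B$-curriculum;

\noindent(b) every $k$-local learner has $\frac1n\sum_t\E\,(y-f_t(x))^2\ge1-2\varepsilon$ on some $B$-curriculum, where the expectation is over the training sets and $(x,y)\sim D_t$.
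\end{theorem}

Guessing has error $\frac12$ and the predictor $f_t=0$ has squared loss $1$, so in both cases almost nothing is learned. Solving for $k$ shows how much lookahead is needed: with $m$ examples per task, $k$ must be at least of order $B^2\sqrt{\log n/m^3}$ within this regime. For $n=B^{100}$, matching the $O(\log^2n)$ examples of exhaustive search therefore requires examining $B^{2-o(1)}$ tasks at a time.

For unrestricted efficient learners we rely on the conjecture stated in Section~\ref{sec:pc} (see Appendix~\ref{app:pc} for the proof).

\begin{theorem}\label{thm:pc}
Assume the bipartite planted clique conjecture. Fix $\varepsilon\in(0,\frac12)$, let $B$ be an integer, let $n=B^{100}$, and let $m=o(B)$ be efficiently computable. No randomized polynomial-time learner has $\E\,\er\le\frac12-\varepsilon$ on all $B$-curricula of dimension at most $B^2$ for all large $B$. The learner may output any classifiers that can be evaluated in polynomial time.
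\end{theorem}

\subsection{Learning with a library of updates}

We now show that $O(m_k)$ examples per task suffice if one can enumerate sets of $k$ tasks. For such a set $A$, let $K_A$ be the polyhedron of all $w$ with $y\langle w,x\rangle\ge1$ on the pooled training data of $A$. Algorithm~\ref{alg} trains a hard-margin Adaptive SVM on $A$ and lets it choose its starting point from a convex set $C$. If the update is short, the solution is accepted. Otherwise the direction of the update is stored and enlarges $C$ for later tasks.

\begin{algorithm}[h]
\caption{Learning with a library of updates}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input} $S_1,\dots,S_n$, $B$, $k$, $\varepsilon$
\STATE $\rho\gets\sqrt{km_k}$, \ $R\gets16B^2/\rho$, \ $J\gets\lceil8B^2/(\varepsilon\rho^2)\rceil$, \ $\mathcal L\gets\{0\}$
\STATE assign each task independently and uniformly to one of $J$ stages
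\FOR{$j=1$ to $J$}
\STATE $C\gets$ convex hull of $\mathcal L$ \COMMENT{fixed during the stage}
\FORALL{sets $A$ of $k$ tasks of stage $j$ with $K_A\neq\emptyset$}
\STATE $(\tilde w_A,w_A)\gets$ a closest pair in $C\times K_A$
\STATE if $\|w_A-\tilde w_A\|\le\rho$, accept $A$; otherwise add $Re_A$ to $\mathcal L$, where $e_A=(w_A-\tilde w_A)/\|w_A-\tilde w_A\|$
\ENDFOR
\STATE take a maximal family of disjoint accepted sets $A$ of this stage, and give $w_A$ to the tasks in each $A$
\ENDFOR
\STATE {\bfseries Return} the assigned vectors, and arbitrary classifiers for the remaining tasks
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $\varepsilon\in(0,1)$. Let $n\ge B^{100}$, $k\log n=o(B^2)$ and $m\ge(21/\varepsilon)^2m_k$. For all large $B$, Algorithm~\ref{alg} has $\E\,\er\le5\varepsilon$ on every $B$-curriculum, in any dimension. It solves at most $n^k$ convex quadratic programs, each of size polynomial in $n^k$, $m$ and $d$.
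\end{theorem}

The proof is in Appendix~\ref{app:alg}. The algorithm is neither $k$-greedy nor $k$-local. Its role is to show that no lower bound above $m_k$ can hold for all algorithms with running time $n^{O(k)}$.

\section{Hard Task Families}

This section describes the two constructions behind the lower bounds. In both, most tasks lie in small groups that share a classifier, and the remaining tasks are outliers among which any single group is hidden.

\subsection{Tasks in a thin slab}\label{sec:slab}

Set
\[
M=\lfloor m_k/100\rfloor,\qquad d=4(k+1)M,\qquad\mu=2\sqrt d/B .
\]
A list $Z=(z_1,\dots,z_M)$ of points in $\mathbb R^d$ defines a task: draw an index $\ell$ and a label $y$ uniformly, and put $x=yz_\ell/(2\sqrt d)$. We call the list \emph{valid} if $\|z_\ell\|\le2\sqrt d$ for all $\ell$, and some $u$ with $\|u\|\le B$ has $\langle u,z_\ell\rangle\ge2\sqrt d$ for all $\ell$.

{\bf Lists.} Let $N$ be the standard Gaussian law on $\mathbb R^d$. For a unit vector $v$, let $N_v$ be $N$ conditioned on the slab $\mu\le\langle v,z\rangle\le2\mu$. Let $Q$ and $P_v$ be the laws $N^M$ and $N_v^M$ conditioned on validity. Every task drawn from $P_v$ satisfies $y\langle Bv,x\rangle\ge1$.

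Validity has probability $1-o(1)$ under both $N^M$ and $N_v^M$. Indeed, a Gaussian vector has norm above $\frac32\sqrt d$ with probability at most $e^{-d/8}$, and $2\mu\le\frac12\sqrt d$. Under $N_v^M$ we can take $u=Bv$. Under $N^M$, the smallest singular value of the $M\times d$ matrix $Z$ is at least $\sqrt d-\sqrt M-\tau$ except with probability $e^{-\tau^2/2}$~\cite{DS}. As $M\le d/8$, it is at least $\frac12\sqrt d$ with probability $1-o(1)$. The equations $\langle u,z_\ell\rangle=2\sqrt d$ then have a solution of norm at most $4\sqrt M\le B$.

{\bf Groups.} Let $r=\lceil n^{1/10}\rceil$. Split the tasks uniformly at random into $\lfloor(n-n^{9/10})/r\rfloor$ groups of size $r$ and $n_0$ outliers, so that $n^{9/10}\le n_0\le n^{9/10}+r$. Each group draws its own uniform unit vector $v$, and its members draw their lists independently from $P_v$. Outliers draw theirs independently from $Q$. If the groups are visited one by one, the weight vector changes at most $3n^{9/10}$ times. The left side of~\eqref{slow} is then at most $12B^{-8}$, so every outcome is a $B$-curriculum.

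{\bf Origin of the threshold.} The following heuristic explains the parameters. The roughly $kM$ points of $k$ tasks can reveal a common slab in two ways. They nearly lie in a hyperplane, but this is unremarkable as long as $kM$ is well below $d$. They also have a common mean, which contributes about $\mu^4(kM)^2/d$ to the log-likelihood. With $d\approx kM$ this is $(kM)^3/B^4$. It stands out among $n^k$ candidate sets only if it exceeds $k\log n$, which gives~\eqref{mk}.

\subsection{Tasks from a planted clique}\label{sec:pc}

Consider a matrix of independent uniform signs with $n_0$ rows and $\kappa q$ columns, where the columns are split into $\kappa$ blocks of size $q$. In the planted version, one chooses $r$ rows and one column per block uniformly at random, and sets the entries where they meet to $+1$. We use the partite form of the \emph{bipartite planted clique conjecture} of Brennan and Bresler~\cite[Conjecture 2.3]{BB}, in the following version. If $n_0$ and $\kappa q$ are polynomially related, $r=o(\sqrt{n_0})$ and $\kappa=o(q)$, then no randomized polynomial-time test distinguishes the two matrices with advantage bounded away from zero.

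A row defines a task as follows. Draw a block and a label $y$ uniformly, set the row to zero outside the block, and multiply it by $y/\sqrt q$ to obtain $x$. The $\kappa$ normalized blocks of a row are orthonormal, so their sum is a vector $u$ of norm $\sqrt\kappa$ with $y\langle u,x\rangle=1$. The planted rows also have such a vector in common, namely $\sqrt q$ times the indicator of the planted columns. Its norm is $\sqrt{\kappa q}$.

\section{Conclusion}

We studied how much data is needed to exploit a curriculum without searching through all orders. In the regime~\eqref{mk} we showed that: 1) $k$-greedy and $k$-local learners need $\Omega(m_k)$ examples per task; 2) $O(m_k)$ examples suffice for an algorithm with running time $n^{O(k)}$; 3) for $n=B^{100}$ and under a planted clique conjecture, no polynomial-time learner succeeds with $o(B)$ examples, although exhaustive search needs only $O(\log^2B)$.

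The main limitation is that the exponent $4/3$ is proved only for two restricted classes, one of them in squared loss. For general polynomial-time learners we obtain the exponent $1$, conditionally. A reduction from a standard problem to the slab family would close this gap.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the random curriculum of Section~\ref{sec:slab}. It suffices to prove both bounds on average over this curriculum. Throughout, $B$ is large, and norms and inner products of functions of lists are taken in $L^2$ of a product of copies of $Q$.

Let $\Lambda_v=dP_v/dQ$. Draw $v$ uniformly, $Z=(z_1,\dots,z_M)\sim P_v$, and an independent uniform label $y$. Define
\[
G_j=\E\big[\Lambda_v^{\otimes j}\,\big|\,Z\big],\qquad \mathcal O=(z_1,\dots,z_{M-1},yz_M),\qquad\beta=\E[y\mid\mathcal O].
\]
Thus $G_j$ is the conditional density of $j$ further lists from the same group, and $\mathcal O$ is the list with one label hidden.

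\begin{lemma}\label{lem}
(i) $\E\|G_j\|\le n^{j/200}$ for $1\le j\le k$. \quad(ii) $\E|\beta|=o(1)$.
\end{lemma}

\begin{proof}
Let $v,v'$ be independent uniform unit vectors, let $c=\langle v,v'\rangle$, and put
\[
\psi=\int\frac{dN_v}{dN}\frac{dN_{v'}}{dN}\,dN .
\]
This is the probability of the square $[\mu,2\mu]^2$ under a standard Gaussian pair with correlation $c$, divided by its probability under an independent pair. At a point $(a,b)$ of the square, the ratio of the two densities is
\[
\frac1{\sqrt{1-c^2}}\exp\Big(\frac{2cab-c^2(a^2+b^2)}{2(1-c^2)}\Big)
\le\frac1{\sqrt{1-c^2}}\exp\Big(\frac{abc}{1+c}\Big)
\le\frac{e^{4\mu^2|c|}}{\sqrt{1-c^2}},
\]
where we used $a^2+b^2\ge2ab>0$. The same bound therefore holds for $\psi$.

The density of $c$ is at most $\sqrt{d/(2\pi)}\,(1-c^2)^{(d-3)/2}$. For $1\le j\le k+1$ we have $jM\le d/4$, and hence $(d-3-jM)/2\ge d/4$. It follows that
\begin{equation}
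\E\,\psi^{jM}\le\sqrt{\frac d{2\pi}}\int_{\mathbb R}e^{-dc^2/4+4\mu^2jM|c|}\,dc
\le3\exp\Big(\frac{16\mu^4j^2M^2}{d}\Big)\le3n^{0.0041j}.
\label{moment}
\end{equation}
For the last step, the exponent equals $1024(k+1)j^2M^3/B^4\le4096\,jk^2M^3/B^4$, and $k^2M^3\le10^{-6}B^4\log n$.

(i) Validity has probability at least $\frac12$, so $\langle\Lambda_v,\Lambda_{v'}\rangle\le4\psi^M$. By~\eqref{moment}, $\E\langle\Lambda_v,\Lambda_{v'}\rangle^j\le n^{j/200}$ for $j\le k+1$ and large $n$. Bayes' rule and the Cauchy--Schwarz inequality give
\[
\E\|G_j\|=\E_{Z\sim Q}\big\|\E_v[\Lambda_v(Z)\Lambda_v^{\otimes j}]\big\|
\le\big(\E\langle\Lambda_v,\Lambda_{v'}\rangle^{j+1}\big)^{1/2}\le n^{(j+1)/400}\le n^{j/200}.
\]

(ii) The quantity $\E|\beta|$ is the largest correlation of $y$ with a sign computed from $\mathcal O$. It would be zero if $z_M$ were a standard Gaussian vector independent of the other points. It is therefore enough to show that $Z$ is within total variation distance $o(1)$ of a list with this property.

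We drop the conditioning on validity, at a cost of $o(1)$, and let $z_1,z_2,\dots$ be i.i.d.\ from $N_v$ given $v$. Let $\eta_i$ be the expected Kullback--Leibler divergence from $N$ of the law of $z_{i+1}$ given $z_1,\dots,z_i$. By exchangeability and convexity, $\eta_i$ is nondecreasing. By the chain rule, $\eta_0+\dots+\eta_{2M-1}$ is the divergence of $(z_1,\dots,z_{2M})$ from $N^{2M}$. By Jensen's inequality and~\eqref{moment}, this is at most $\log\E\,\psi^{2M}\le\log n$. Hence $\eta_{M-1}\le(\log n)/M=o(1)$, and Pinsker's inequality completes the proof.
\end{proof}

{\bf Reduction to one group.} Fix a target $t$ and draw a test example $(x,y)$ from it. With probability at least
\begin{equation}
(1-n_0/n)(1-m/M)\ge1-\varepsilon-o(1),
\label{fresh}
\end{equation}
the target lies in a group and the index of the test example does not occur in $S_t$. We condition on this event and on the test index, which by symmetry we take to be $M$. We also condition on the members and lists of all other groups, on the indices and labels drawn for all training sets, and on any internal randomness of the learner.

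Let $I$ be the set of the remaining $n_0+r-1$ tasks other than $t$. The \emph{partners} of $t$, that is, the other members of its group, form a uniform subset $T\subset I$ of size $r-1$. The triple $(v,Z_t,y)$ is distributed as in Lemma~\ref{lem} and is independent of $T$. For $s\in I$, the training set $S_s$ is a function of the list $Z_s$, and $(S_t,x)$ is a function of $\mathcal O$. By~\eqref{fresh}, it remains to show that the conditional error is at least $\frac12-o(1)$ in part~(a), and that the conditional loss is at least $1-o(1)$ in part~(b).

\begin{proof}[Proof of part (a)]
We show that the learner is unlikely ever to select a partner. Suppose that it does, and let $A$ consist of the partners in the first selected set that contains one. Then $1\le|A|\le k$. Deleting $T\setminus A$ from the pool changes no decision up to and including this step, because every winning set is still available and keeps its score. Therefore
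\[
\Pr(\text{a partner is selected})\le\sum_{j=1}^k\binom{r-1}{j}p_j,
\]
where $p_j$ is the probability that the run without $T\setminus A$ selects all of $A$, for a uniform $j$-element subset $A$ of $T$.

To bound $p_j$, condition on $Z_t$ and on $T'=T\setminus A$. Then $A$ is a uniform $j$-element subset of $I\setminus T'$. Given $A$, the lists in $I\setminus T'$ have density $G_j((Z_s)_{s\in A})$ with respect to the product of copies of $Q$. Under that product law the selected tasks are independent of $A$, and there are at most $\sqrt n$ of them besides $t$. They thus contain $A$ with probability at most $(\sqrt n/n_0)^j\le n^{-2j/5}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem}(i) give $p_j\le n^{-j/5}\,\E\|G_j\|\le n^{j/200-j/5}$. Hence
\[
\Pr(\text{a partner is selected})\le\sum_{j\ge1}\big(rn^{1/200-1/5}\big)^j=o(1).
\]

If no partner is selected, the output equals that of the run with all of $T$ deleted. The prediction of that run depends only on $\mathcal O$ and on variables independent of $(Z_t,y)$. By Lemma~\ref{lem}(ii), its error is at least $\frac12(1-\E|\beta|)=\frac12-o(1)$.
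\end{proof}

\begin{proof}[Proof of part (b)]
For $A\subset I$, let $H_A$ be the space of square-integrable functions of the lists indexed by $A$ that have $Q$-mean zero in each argument. These spaces are mutually orthogonal. For $|A|\le k$ define two elements of $H_A$,
\[
a_A=\E\big[y\,(\Lambda_v-1)^{\otimes A}\,\big|\,\mathcal O\big],\qquad
b_A=\E\big[(\Lambda_v-1)^{\otimes A}\,\big|\,\mathcal O\big].
\]
In particular, $a_\emptyset=\beta$ and $b_\emptyset=1$. The function $\E[(\Lambda_v-1)^{\otimes A}\mid Z_t,y]$ is the orthogonal projection of $G_{|A|}$ onto $H_A$. By Jensen's inequality and Lemma~\ref{lem}(i), both $\E\|a_A\|$ and $\E\|b_A\|$ are at most $n^{|A|/200}$. The norms depend on $A$ only through its size. Markov's inequality and a union bound over sizes show that, with probability $1-o(1)$,
\begin{equation}
\|a_A\|,\ \|b_A\|\le\Gamma^{|A|}\quad\text{for all }|A|\le k,\qquad\text{where }\Gamma=n^{1/100}.
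\label{ab}
\end{equation}
We fix a value of $\mathcal O$ for which this holds and condition on it.

The prediction $f=f_t(x)$ is now a sum of bounded functions of at most $k$ lists each. Its Hoeffding decomposition is $f=\sum_{|A|\le k}f_A$ with $f_A\in H_A$. Draw independent lists $\xi_s\sim Q$ for all $s\in I$, independently of $(v,y,T)$. We may take $Z_s=\xi_s$ for $s\notin T$, while the partners draw fresh lists from $P_v$. For $U\subset A$, write $p(A,U)=\Pr(A\setminus T=U)$. Since $f_A$ has mean zero in each argument,
\begin{equation}
\E[yf]=\sum_Ap(A,\emptyset)\langle f_A,a_A\rangle,\qquad
\E[f\mid\xi]=\sum_A\sum_{U\subset A}p(A,U)\big\langle f_A(\xi_U,\cdot),b_{A\setminus U}\big\rangle .
\label{expand}
\end{equation}
The term indexed by $(A,U)$ lies in $H_U$. With $\alpha=r/n_0\le2n^{-4/5}$, we have $p(A,U)\le\alpha^{|A\setminus U|}$ and $p(A,A)\ge1-k\alpha\ge\frac12$.

Define $h_A\in H_A$ for $|A|\le k$ recursively by
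\[
\sum_{U\subset A}p(A,U)\,h_U\otimes b_{A\setminus U}=p(A,\emptyset)\,a_A ,
\]
and put $h=\sum_Ah_A(\xi_A)$. Then $h_\emptyset=\beta$, and~\eqref{expand} gives $\E[hf]=\E[yf]$. Consequently
\begin{equation}
\E(y-f)^2=1-2\E[hf]+\E f^2\ge1-\E h^2 .
\label{loss}
\end{equation}

We claim that $\|h_A\|\le j!\,(5\alpha\Gamma)^j$ when $|A|=j$. This is true for $j=0$. For $j\ge1$, the recursion, \eqref{ab} and induction give
\[
\|h_A\|\le2(\alpha\Gamma)^j+2\sum_{i=1}^j\binom ji(j-i)!\,(5\alpha\Gamma)^{j-i}(\alpha\Gamma)^i
\le j!\,(5\alpha\Gamma)^j\cdot2\Big(\frac15+e^{1/5}-1\Big),
\]
and the last factor is below $1$. Using orthogonality, $\binom nj(j!)^2\le(nk)^j$ and $k\le n^{1/50}$, we obtain
\[
\E h^2\le\beta^2+\sum_{j\ge1}\big(25nk\alpha^2\Gamma^2\big)^j=\beta^2+o(1).
\]
Finally we average~\eqref{loss} over $\mathcal O$. The loss is nonnegative where~\eqref{ab} fails, and $\E\beta^2=o(1)$ by Lemma~\ref{lem}(ii). The loss is therefore at least $1-o(1)$.
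\end{proof}

\section{Proof of Theorem~\ref{thm:pc}}\label{app:pc}

Suppose that such a learner exists. In the construction of Section~\ref{sec:pc}, take
\[
\kappa=\lceil\sqrt{mB}\rceil,\qquad q=\lfloor B/\sqrt\kappa\rfloor^2,\qquad r=B^{10},\qquad n_0=B^{30}.
\]
These parameters satisfy the conditions of the conjecture. Moreover, $\kappa q\le B^2$, $\kappa\ge\sqrt B$ and $m=o(\kappa)$.

Given a matrix, we generate $(n-n_0)/r$ additional groups of $r$ rows. Each group is distributed like the planted rows and has its own independent planted columns. We shuffle all $n$ rows, turn them into tasks, draw training sets and run the learner. Each task has $2\kappa$ possible examples, so its error can be computed exactly. The test answers ``planted'' if some row of the input matrix has error below $(1-\varepsilon)/2$.

Suppose that the matrix is planted. Visiting the groups one by one changes the weight vector at most $n/r+n_0\le2nB^{-10}$ times, so the tasks form a $B$-curriculum. The planted group and the added groups are exchangeable. The expected average error on the planted rows therefore equals that on all grouped tasks, which is at most $(\frac12-\varepsilon)n/(n-n_0)$. By Markov's inequality, the test answers ``planted'' with probability at least $\varepsilon-o(1)$.

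Suppose that the matrix is not planted, and fix one of its rows. At least $\kappa-m$ of its blocks do not occur in its training set. Condition on everything except the overall signs of these blocks. This fixes the classifier, while the signs remain independent and uniform. The errors on these blocks are then independent, lie in $[0,1]$ and have mean $\frac12$. By Hoeffding's inequality, the row has error below $(1-\varepsilon)/2$ with probability $e^{-\Omega(\varepsilon^2\kappa)}$. A union bound over the $n_0$ rows shows that the test answers ``planted'' with probability $o(1)$. This contradicts the conjecture. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The parameters satisfy $\rho^6=B^4k\log n$ and $k\log n\le\rho^2\le B^2$. We show that accepted solutions generalize, and then that most tasks receive one.

{\bf Accepted solutions generalize.} Condition on the assignment to stages. In any stage, the set $C$ depends only on the data of earlier stages. It is the convex hull of at most $n^{2k}$ points of norm at most $R$.

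We use Maurey's sampling argument~\cite{Pis}. Write a point of $C$ as a convex combination of these points, and sample $s=\lceil R^2/\rho^2\rceil\le257B^4/\rho^4$ of them independently with the corresponding weights. Their average has expected squared distance at most $R^2/s\le\rho^2$ from the point. So $C$ is covered by at most $n^{2ks}\le e^{514\rho^2}$ balls of radius $\rho$. Every accepted $w_A$ lies in one of the concentric balls of radius $2\rho$.

Fix one such ball and one set $A$ of the stage. We apply the Rademacher bound for the ramp loss~\cite{BM}, whose proof requires the examples to be independent but not identically distributed. With probability at least $1-\delta$, every $w\in K_A$ in the ball has average error on the tasks of $A$ at most
\[
\frac{4\rho}{\sqrt{km}}+\sqrt{\frac{\log(1/\delta)}{2km}} .
\]
Take $\delta=e^{-516\rho^2}$. There are at most $n^k\le e^{\rho^2}$ sets $A$ in all stages together. Hence, with probability at least $1-e^{-\rho^2}$, every accepted solution has average error at most $21\rho/\sqrt{km}\le\varepsilon$ on its set.

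{\bf Tasks with a common classifier fail in few stages.} Let $b=\lceil Jk/\varepsilon\rceil=O(B^2)$, and cut the order in~\eqref{slow} into segments of $b$ tasks. Call a full segment \emph{tight} if all its vectors $u_i$ are within distance $\frac12$ of the first one. By the Cauchy--Schwarz inequality, any other full segment contributes at least $1/(4b)$ to the sum in~\eqref{slow}. So at most $4b^2nB^{-5}+b=o(n)$ tasks lie outside tight segments.

Fix a tight segment, and let $u$ be twice its first vector. Then $\|u\|\le2B$, and $u\in K_A$ for every subset $A$ of the segment. Call a stage \emph{bad} if some set $A$ of $k$ tasks of the segment is examined in that stage and not accepted. For such a set and every $\tilde w\in C$, the optimality of the closest pair gives
\begin{equation}
\langle e_A,u\rangle\ge\langle e_A,w_A\rangle\ge\rho+\langle e_A,\tilde w_A\rangle\ge\rho+\langle e_A,\tilde w\rangle .
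\label{sep}
\end{equation}
Suppose that there are $F\ge1$ bad stages. Choose one such direction from each, and call them $e_1,\dots,e_F$ in order. When $e_i$ is computed, $C$ contains $0$ and all $Re_j$ with $j<i$. By~\eqref{sep}, $\langle e_i,u\rangle\ge\rho$ and $\langle e_i,e_j\rangle\le\langle e_i,u\rangle/R$ for $j<i$. With $\sigma=\sum_i\langle e_i,u\rangle\ge F\rho$, we get
\[
\sigma^2\le4B^2\Big\|\sum_ie_i\Big\|^2\le4B^2\Big(F+\frac{2F\sigma}R\Big)=4B^2F+\frac{F\rho\,\sigma}2\le4B^2F+\frac{\sigma^2}2 .
\]
Thus $F^2\rho^2\le8B^2F$, and so $F\le8B^2/\rho^2\le\varepsilon J$.

{\bf Most tasks receive a solution.} Let $X_j$ be the number of tasks of the segment in stage $j$, and let $\nu=b/J$ be its mean. If the stage is not bad, maximality of the chosen family leaves at most $k-1$ of these tasks without a solution. In any stage, $X_j\le2\nu+(X_j-\nu)^2/(4\nu)$, and the last term has expectation at most $\frac14$. The expected number of tasks of the segment without a solution is therefore at most
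\[
2\nu\cdot\varepsilon J+J/4+J(k-1)\le3\varepsilon b .
\]
The sets that receive solutions are disjoint, so altogether $\E\,\er\le\varepsilon+3\varepsilon+o(1)$. \qed

{\small
\begin{thebibliography}{99}
\bibitem{AZ} Y.~Aytar and A.~Zisserman. Tabula rasa: Model transfer for object category detection. In \emph{ICCV}, 2011.
\bibitem{BBTUZ} K.~Bairaktari, G.~Blanc, L.-Y.~Tan, J.~Ullman, and L.~Zakynthinou. Multitask learning via shared features: Algorithms and hardness. arXiv:2209.03112, 2022.
\bibitem{BBV} M.-F.~Balcan, A.~Blum, and S.~Vempala. Efficient representations for lifelong learning and autoencoding. In \emph{COLT}, 2015.
\bibitem{BKW} A.~Bandeira, D.~Kunisky, and A.~Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}, 2020.
\bibitem{BM} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
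\bibitem{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{COLT}, 2013.
\bibitem{BNR} A.~Borodin, M.~Nielsen, and C.~Rackoff. (Incremental) priority algorithms. \emph{Algorithmica}, 37, 2003.
\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.
\bibitem{CM} K.~Crammer and Y.~Mansour. Learning multiple tasks using shared hypotheses. In \emph{NIPS}, 2012.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
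\bibitem{DQ} Y.~Deng and M.~Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.
\bibitem{DKKLP} I.~Diakonikolas, D.~Kane, S.~Karmalkar, S.~Liu, and T.~Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.
\bibitem{DKS} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{EGV} B.~Even, C.~Giraud, and N.~Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.
\bibitem{HK} S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. arXiv:2006.15785, 2020.
\bibitem{HX} S.~Hanneke and M.~Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
\bibitem{Hop} S.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
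\bibitem{JV} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
\bibitem{Kong} W.~Kong, R.~Somani, S.~Kakade, and S.~Oh. Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702, 2020.
\bibitem{Kun} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
\bibitem{Mao} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
\bibitem{PSL} A.~Pentina, V.~Sharmanska, and C.~H.~Lampert. Curriculum learning of multiple tasks. In \emph{CVPR}, 2015. arXiv:1412.1353.
\bibitem{PU} A.~Pentina and R.~Urner. Lifelong learning with weighted majority votes. In \emph{NIPS}, 2016.
\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
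\bibitem{SW} T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.
\bibitem{Tsi} M.~Tsipory \emph{et al.} Are greedy task orderings better than random in continual linear regression? arXiv:2510.19941, 2025.
\bibitem{XT} Z.~Xu and A.~Tewari. On the statistical benefits of curriculum learning. arXiv:2111.07126, 2021.
\end{thebibliography}
}
\end{document}
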